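# Capacitated k-Median with Constant Capacity Violation Is as Approximable as k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

We reduce k-median with non-uniform hard capacities to uncapacitated metric k-median, at the price of a constant violation of the capacities and an arbitrarily small loss in cost. Given an α-approximation for the uncapacitated problem and ε ∈ (0, 1], our algorithm opens at most k facilities, exceeds capacities by a factor of O(1/ε²), and pays at most α + ε times the optimum without violation. If a facility may be opened several times, a violation of O(1/ε) suffices.

Together with the uncapacitated algorithm of a recent OpenAI preprint, this gives the cost factor 1 + 2/e + ε. Unless P = NP, no factor below 1 + 2/e is possible with any violation. The best earlier factor we know of for non-uniform capacities, k facilities and constant violation is 40, due to Chuzhoy and Rabani. Our violation constant is much larger than theirs.

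## 1 Introduction

An instance of *capacitated k-median* consists of clients $C$, facilities $F$, a metric $d$ on $C\cup F$, an integer capacity $u(i)$ for each facility $i$, and an integer $k$. We must open at most $k$ facilities and assign every client to one of them, with at most $u(i)$ clients at facility $i$. The cost, to be minimized, is the sum of the distances from the clients to their facilities. The capacities are *hard* if each facility can be opened only once. They are *soft* if several copies may be opened, each counting towards $k$. A $(\beta,\Gamma)$-*approximation* is a polynomial time algorithm that opens at most $k$ facilities, assigns at most $\Gamma u(i)$ clients to each open facility $i$, and pays at most $\beta$ times the cost of the best solution that respects the capacities.

The uncapacitated problem is now well understood. The first constant factor [5] was improved through Lagrangian relaxation [16, 15], local search [2] and pseudo-approximation [18], and it reached $2+\varepsilon$ in [8]. A recent preprint [20] gives a deterministic $(1+2/e+\varepsilon)$-approximation. It is NP-hard to achieve a constant below $1+2/e$ [12, 13, 15].

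With capacities the known cost factors are much larger. Charikar, Guha, Tardos and Shmoys [5] gave a $(16,3)$-approximation for uniform soft capacities. Chuzhoy and Rabani [7] gave a $(40,50)$-approximation for non-uniform soft capacities. Later work concentrated on hard capacities and on reducing the violation. For non-uniform hard capacities, Byrka, Fleszar, Rybicki and Spoerhase [3] obtained a $(144+540/\varepsilon,\,3+\varepsilon)$-approximation. Violation $1+\varepsilon$ was reached with cost factor $O(1/\varepsilon^2)$ for uniform capacities [4], and with factor $O(1/\varepsilon^5)$ in general by Demirci and Li [11]. Dai and Li [10] recently gave a simpler and faster algorithm with factor $O(1/\varepsilon^6)$. Other results open $(1+\varepsilon)k$ facilities [17, 10, 6] or take time exponential in $k$ [1, 9]. With no violation, the best published polynomial time factor is $O(\log k)$ [1]. To our knowledge, no factor below 40 has been published for non-uniform capacities in general metrics with $k$ facilities, polynomial time and any constant violation.

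We show that once a constant violation is allowed, capacities have no effect on the attainable cost factor. For every $\varepsilon\in(0,1]$, an $\alpha$-approximation for uncapacitated metric k-median yields an $(\alpha+\varepsilon,\,O(1/\varepsilon^2))$-approximation for non-uniform hard capacities (Theorem 12). For non-uniform soft capacities it yields an $(\alpha+\varepsilon,\,O(1/\varepsilon))$-approximation (Theorem 11). The reductions are deterministic and call the uncapacitated algorithm once. With [20], the factor 40 of [7] drops to $1+2/e+\varepsilon<1.736+\varepsilon$, which is optimal up to $\varepsilon$ unless P = NP. The improvement is in the cost only. Our violation is a constant far above 50, so the results that keep the violation small are not subsumed.

The algorithm puts a *toll* on each facility, paid by every client that uses it, and then solves the uncapacitated instance. Tolls of this kind go back to the treatment of soft capacitated facility location in [16, 14]. As observed in [7], the guarantee they give does not carry over to k-median. Two new ingredients overcome this.

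First, we charge tolls only at *crowded* facilities, which have many clients within a radius inversely proportional to their capacity. (The definition is in the spirit of the radii of Mettu and Plaxton [19].) Up to a constant factor, an optimal solution has no more crowded facilities than the number of facilities that can be saved cheaply by tripling the capacities. So the optimum pays little in tolls. This is enough for soft capacities.

Second, for hard capacities we greedily build a small set of reserve facilities to take the overflow, and we open further facilities at a price $\mu$ each. If the greedy procedure gains too much, it yields a way to close facilities at price $\mu$ instead. We work at the threshold between these two outcomes, where opening and closing a facility cost almost the same.

Our procedure for closing facilities builds on the rounding step of [7]. From there we take the idea of keeping open a facility that dominates a cluster of a second solution, and of letting a displaced client follow another client of its cluster. Greedy addition of facilities was used for facility location in [13].

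## 2 Preliminaries

We assume that the instance is feasible, that $k\le|F|$, that the capacities are positive, and that the distances and $\varepsilon$ are rational. We treat $C$ and $F$ as disjoint, and we allow distinct points to be at distance zero. Capacities are hard unless stated otherwise.

A *solution* $(S,\sigma)$ is a set $S\subseteq F$ of any size together with a map $\sigma:C\to S$. We often denote it by $S$ alone. Its cost is $\Phi(S)=\sum_j d(j,\sigma(j))$. Following [7], it is $\Gamma$-*feasible* if $|\sigma^{-1}(i)|\le\Gamma u(i)$ for all $i\in S$. Fix an optimal solution $(O,\varphi)$, of cost $OPT$.

We use two algorithms as subroutines. The first is the case $\varepsilon=1$ of [3, Theorem 2]: *there is a $(c_0,4)$-approximation for k-median with non-uniform hard capacities, where $c_0=684$.* We call it the *base algorithm*. All we need about $c_0$ is that it is an absolute constant.

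The second is an $\alpha$-approximation $\mathcal U$ for uncapacitated metric k-median with a given set of candidate facilities. By [16] we may assume that $\alpha\le6$. If $\mathcal U$ requires positive distances, we add a negligible amount to all distances, which changes $\alpha$ arbitrarily little.

Given tolls $t_i\ge0$ for $i\in F$, put $t_j=0$ for $j\in C$, and let the distance between distinct points $x,y$ be $d(x,y)+t_x+t_y$. This is again a metric. *Running $\mathcal U$ with tolls $t$* means running it on this metric. It returns a set $S$ of at most $k$ facilities. We put
$$\delta_j=\min_{i\in S}\,\bigl(d(i,j)+t_i\bigr)$$
and let $\sigma(j)$ be a facility attaining the minimum. Comparing with $(O,\varphi)$ gives
$$\sum_{j\in C}\delta_j\le\alpha\Bigl(OPT+\sum_{i\in O}u(i)\,t_i\Bigr).\tag{1}$$

Fix $\varepsilon\in(0,1]$, and put
$$\theta=\frac{\varepsilon}{100c_0},\qquad \kappa=184c_0+98,\qquad \gamma=\Bigl\lceil\frac{70\kappa}{\theta^2}\Bigr\rceil .$$

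Our algorithms begin by running the base algorithm. Call its output $R$, discard the facilities of $R$ that serve no client, and put $B=\Phi(R)$. If $B\le OPT$, then $R$ already has all the properties we want. Our algorithms return $R$ if $B=0$ or if a later step cannot be carried out. They also return $R$ if their own result is costlier than $R$ or exceeds the stated bounds on facilities or loads. In the analysis we may therefore assume that
$$OPT<B\le c_0\,OPT .$$

Our cost bounds are expressed through
$$W=(1+\theta)\,\alpha\,(OPT+12\theta B)+\theta B .$$
Since $\alpha\le6$ and $\theta\le1/100$, we have $(1+\theta)W\le\alpha\, OPT+87\theta B$. Since also $\theta B\le\varepsilon\, OPT/100$, we get
$$(1+\theta)W\le7B\qquad\text{and}\qquad(1+\theta)W+2\theta B\le(\alpha+\varepsilon)\,OPT.\tag{2}$$

Next we measure how many facilities can be saved cheaply. Call $q\in\{1,\dots,k\}$ *successful* if the instance with $k-q$ facilities and capacities $3u$ is feasible, and the base algorithm returns a solution of cost at most $23c_0B$ for it. The value $k$ is not successful. Let $m$ be the least value that is not successful. Then:

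- **(M1)** We have a solution $T$ with $|T|\le k-m+1$ and $\Phi(T)\le23c_0B$. (If $m=1$, take $T=R$.)
- **(M2)** No 3-feasible solution with at most $k-m$ facilities has cost at most $23B$.

Finally, put $\mu_0=\kappa B/m$. The choice of $\gamma$ gives
$$\frac{\gamma\theta B}{m}\ge\frac{70\mu_0}{\theta}.\tag{3}$$

## 3 Closing Facilities

This section gives a procedure for closing facilities at a prescribed price $\mu$ each. We then use the procedure to bound the number of crowded facilities in $O$.

A client whose facility is closed either goes to a prescribed facility $\tau(j)$ or follows a partner $g(j)$. It will be important that the first kind of move has coefficient 1 in the condition below.

**Lemma 1.** Let $(S,\sigma)$ be a solution, let $U\subseteq S$, let $\Delta\ge1$ be an integer, and let $\mu>0$. Suppose that the clients served by $U$ are partitioned into sets $D$ and $J$. Suppose that we are given a map $\tau:D\to S\setminus U$ and an injection $g:J\to C$ with $\sigma(g(j))\ne\sigma(j)$ for all $j\in J$, such that
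$$\sum_{j\in D}d(j,\tau(j))+2\sum_{j\in J}d(j,g(j))+2\Phi(S)\le\mu\,(|U|-8\Delta).$$
Then in polynomial time we can close $\Delta$ facilities of $U$ and reassign their clients, so that the cost grows by at most $\mu\Delta$ and each remaining facility $i$ serves at most $3|\sigma^{-1}(i)|+|\tau^{-1}(i)|$ clients.

**Proof:** For $j\in J$ put $a_j=d(j,g(j))+d(g(j),\sigma(g(j)))$. For $s\in U$, let $D_s$ and $J_s$ be the clients of $s$ in $D$ and in $J$, and put
$$c_s=\sum_{j\in D_s}d(j,\tau(j))+2\sum_{j\in J_s}a_j .$$
As $g$ is injective, the hypothesis gives $\sum_{s\in U}c_s\le\mu(|U|-8\Delta)$. So at most $|U|-8\Delta$ facilities have $c_s>\mu$, and we can pick $8\Delta$ facilities with $c_s\le\mu$.

Form a weighted digraph on the picked facilities. The weight of the arc $(s,s')$ is the fraction of the clients $j\in J_s$ with $\sigma(g(j))=s'$, or zero if $J_s=\emptyset$. There are no loops, and the total weight is at most $8\Delta$. Repeatedly delete a vertex of largest incident weight until $2\Delta$ vertices remain. With $h$ vertices and total weight $w$, a deletion removes weight at least $2w/h$, so the ratio $w/(h(h-1))$ never increases. The final weight is therefore at most
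$$\frac{2\Delta(2\Delta-1)}{8\Delta-1}<\frac\Delta2 .$$
Hence fewer than $\Delta$ vertices of the final digraph have outgoing weight above $1/2$. Let $X$ consist of $\Delta$ of the other vertices. We close the facilities of $X$.

Fix $s\in X$, and let $J_s^+=\{j\in J_s\mid\sigma(g(j))\notin X\}$. This set contains at least half of $J_s$, so there is an injection $j\mapsto j^+$ from $J_s\setminus J_s^+$ to $J_s^+$. Reassign the clients of $s$ as follows.

- A client $j\in D_s$ goes to $\tau(j)$.
- A client $j\in J_s^+$ goes to $\sigma(g(j))$, at distance at most $a_j$.
- A client $j\in J_s\setminus J_s^+$ goes to $\sigma(g(j^+))$, at distance at most $d(j,s)+d(s,j^+)+a_{j^+}$.

In the sum of these bounds, each old distance $d(j,s)$ appears at most once and each $a_j$ at most twice. So the cost of the clients of $s$ grows by at most $c_s\le\mu$. Each client of a remaining facility is followed there by at most two clients of $J$, which gives the bound on the loads. □

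A second assignment that uses few facilities supplies the partners.

**Corollary 2.** Let $(S,\sigma)$ be a solution with $|S|=k+\Delta$, where $\Delta\ge1$. Let $P\subseteq S$ and $\mu>0$. Suppose that a map $\tau$ assigns some clients to $P$ at total cost $E$. Suppose that a second map assigns all the other clients to $h$ facilities of $F$ at total cost $E'$. If
$$E+4E'+2\Phi(S)+7\mu\Delta\le\mu\,(k-h-|P|),$$
then in polynomial time we can find a solution with $k$ facilities and cost at most $\Phi(S)+\mu\Delta$, in which each facility $i$ serves at most $3|\sigma^{-1}(i)|+|\tau^{-1}(i)|$ clients.

**Proof:** The second map divides its clients into at most $h$ groups. Call a facility of $S$ *protected* if, under $\sigma$, it serves more than half of some group. Let $U$ be the set of unprotected facilities in $S\setminus P$. Then $|U|\ge k+\Delta-h-|P|$. Among the clients served by $U$, let $D$ contain those in the domain of $\tau$, and let $J$ contain the rest.

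We define $g$ within each group. Suppose that one facility serves more than half of the group. That facility serves no client of $J$, so we can map the group's clients in $J$ injectively to the group's clients at that facility. Otherwise, list the $n$ clients of the group so that clients with the same facility are consecutive, and let $g$ be the cyclic shift by $\lfloor n/2\rfloor$ positions. No facility occupies more than $\lfloor n/2\rfloor$ positions, so $\sigma(g(j))\ne\sigma(j)$.

The map $g$ is injective and preserves groups. The triangle inequality through the facility of each group gives $\sum_{j\in J}d(j,g(j))\le2E'$. Thus Lemma 1 applies. □

**Corollary 3.** Let $S$ be a $\Gamma$-feasible solution with at most $k+\Delta$ facilities, where $\Delta\ge0$ and $\Phi(S)+\mu_0\Delta\le7B$. In polynomial time we can find a $3\Gamma$-feasible solution with at most $k$ facilities and cost at most $\Phi(S)+\mu_0\Delta$.

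**Proof:** We may assume that $|S|=k+\Delta$ and $\Delta\ge1$. Then $\kappa B/m=\mu_0\le7B$, so $m\ge2$. Apply Corollary 2 with $P=\emptyset$ and with the assignment of $T$ as the second map. Its condition holds because, by (M1),
$$4\Phi(T)+2\Phi(S)+7\mu_0\Delta\le(92c_0+49)B=\frac{\kappa B}{2}\le\mu_0(m-1)\le\mu_0(k-|T|).\qquad\square$$

For a facility $i$, let
$$N(i)=\Bigl\{j\in C\ \Big|\ d(i,j)\le\frac{B}{m\,u(i)}\Bigr\}.$$
We call $i$ *crowded* if $|N(i)|\ge2u(i)$.

**Lemma 4.** Fewer than $11m$ facilities of $O$ are crowded.

**Proof:** Suppose not, and take $11m$ crowded facilities of $O$. Join two of them if their sets $N(\cdot)$ intersect, and choose a maximal matching in this graph.

*Case 1: The matching has at least $m$ edges.* Take $m$ of them. For each such edge $\{i,i'\}$, with $u(i)\le u(i')$, close $i$ and move its clients to $i'$. Since $d(i,i')\le2B/(m\,u(i))$, this costs at most $2B/m$ per edge. We obtain a 2-feasible solution with at most $k-m$ facilities and cost at most $3B$, contradicting (M2).

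*Case 2: The matching has fewer than $m$ edges.* Let $U$ be a set of $9m$ unmatched facilities. Their sets $N(i)$ are pairwise disjoint. For $i\in U$, at least $u(i)$ clients of $N(i)$ are not served by $i$ under $\varphi$. Let $g$ map the clients of $i$ injectively to these clients. Then $g$ is injective on $J=\varphi^{-1}(U)$, and
$$\sum_{j\in J}d(j,g(j))\le OPT+9m\cdot\frac Bm\le10B .$$
Apply Lemma 1 to $(O,\varphi)$ with $D=\emptyset$, $\Delta=m$ and $\mu=22B/m$. We obtain a 3-feasible solution with at most $k-m$ facilities and cost at most $23B$, again contradicting (M2). □

Define the *basic tolls* by $t^0_i=\theta B/(m\,u(i))$ if $i$ is crowded, and $t_i^0=0$ otherwise. The optimum pays little in these tolls. On the other hand, a large set of clients using one facility pays a lot, either in tolls or in distance.

**Corollary 5.** The basic tolls have the following properties.

1. $\sum_{i\in O}u(i)\,t_i^0\le11\theta B$.
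2. Let $i\in F$ and let $s\ge1$ be an integer. Every set of at least $(s+2)u(i)$ clients has a subset $Q$ of size $s\,u(i)$ with
$$\sum_{j\in Q}\bigl(t_i^0+\theta\, d(i,j)\bigr)\ge\frac{s\,\theta B}{m}.$$

**Proof:** Part 1 follows from Lemma 4. In part 2, if $i$ is crowded, any subset of the required size will do. Otherwise $|N(i)|<2u(i)$, and we choose $Q$ disjoint from $N(i)$. □

## 4 Facility Location with Penalties

With hard capacities, the overflow of a facility has to go to other facilities. We find them by solving an auxiliary problem that depends on a price $\mu>0$. A client may stay unassigned in this problem, and its penalty then includes a share of the price of opening its facility in $R$.

For $r\in R$, let $C_r$ be the set of clients of $r$ in the solution $R$. Put $n_r=|C_r|$ and $b_r=\sum_{j\in C_r}d(j,r)$, so that $\sum_r b_r=B$. The *penalty* of a client $j\in C_r$ is
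$$\pi_j=2d(j,r)+\frac{\mu+3b_r}{n_r}.$$

For $P\subseteq F$, let $G(P)$ be the value of the following linear program.
$$\begin{array}{lll}\text{maximize}&\sum_{i\in P}\sum_{j\in C}(\pi_j-d(i,j))\,x_{ij}&\\ \text{s.t.}&\sum_{i\in P}x_{ij}\le1&\forall j\in C\\ &\sum_{j\in C}x_{ij}\le\gamma u(i)&\forall i\in P\\ &x_{ij}\ge0&\forall i\in P,\ j\in C\end{array}$$
This is a transportation problem, so an integral optimum can be found in polynomial time. We regard it as a partial assignment $\psi$ of clients to $P$. Put $f_j=d(j,\psi(j))$ if $j$ is assigned, and $f_j=\pi_j$ otherwise. Then $G(P)=\sum_j(\pi_j-f_j)$.

The *greedy procedure* starts with $P=\emptyset$. While $G(P)<70B$ and some $i\notin P$ satisfies
$$G(P\cup\{i\})-G(P)\ge\frac{70\mu}{\theta},$$
it adds the first such $i$ to $P$. We call the price $\mu$ *low* if the procedure ends with $G(P)<70B$, and *high* otherwise. As long as $G(P)<70B$, at most $\theta B/\mu$ facilities have been added. The final set therefore satisfies
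$$\mu|P|\le\theta B\ \text{ if $\mu$ is low},\qquad \mu|P|\le\theta B+\mu\ \text{ if $\mu$ is high}.\tag{4}$$
We treat the two outcomes in turn.

### Low prices.

Let $\mu\le\mu_0$ be low, and let $P$, $\psi$ and $f$ be as at the end of the procedure. We construct a solution whose cost is near $\alpha\,OPT$ even after paying $\mu$ for each facility beyond $k$.

**Claim 6.** In polynomial time we can compute numbers $p_i\ge0$, for $i\in P$, such that $\sum_{i\in P}u(i)p_i\le\theta B$, and $f_j\le d(i,j)+p_i$ for all $i\in P$ and $j\in C$.

**Proof:** The dual program minimizes $\sum_jv_j+\sum_{i\in P}\gamma u(i)p_i$ subject to $v_j+p_i\ge\pi_j-d(i,j)$ and $v,p\ge0$. Take an optimal dual solution. Its value is $G(P)<70B$, so $\sum_iu(i)p_i\le70B/\gamma\le\theta B$.

By complementary slackness, $v_j=0$ if $j$ is unassigned, and $d(j,\psi(j))=\pi_j-v_j-p_{\psi(j)}$ otherwise. In both cases $f_j\le\pi_j-v_j\le d(i,j)+p_i$ for every $i\in P$. □

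Run $\mathcal U$ with tolls $t_i=p_i$ for $i\in P$ and $t_i=t^0_i$ for $i\notin P$, obtaining $S$, $\sigma$ and $\delta$. By (1), Corollary 5 and Claim 6,
$$\sum_j\delta_j\le\alpha\,(OPT+12\theta B).\tag{5}$$
Call a client $j$ *anchored* if $f_j>(1+\theta)\delta_j$. Call it *stranded* if it is neither anchored nor assigned by $\psi$.

**Claim 7.** Each $i\in S$ serves fewer than $(\gamma+2)u(i)$ anchored clients under $\sigma$.

**Proof:** If $i\in P$, then its clients have $f_j\le\delta_j$ by Claim 6, so none of them is anchored.

Let $i\notin P$. Every anchored client $j$ of $i$ satisfies $f_j-d(i,j)>t_i^0+\theta d(i,j)$. Suppose there are at least $(\gamma+2)u(i)$ such clients. By Corollary 5 and (3), some set $Q$ of $\gamma u(i)$ of them satisfies
$$\sum_{j\in Q}\bigl(f_j-d(i,j)\bigr)\ge\frac{\gamma\theta B}m\ge\frac{70\mu}\theta .$$
Changing $\psi$ so that $Q$ is assigned to $i$ shows that $G(P\cup\{i\})-G(P)\ge70\mu/\theta$. Then the greedy procedure would not have stopped. □

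**Claim 8.** If $C_r$ contains a stranded client, then $\mu+b_r\le(1+\theta)\sum_{j'\in C_r}\delta_{j'}$.

**Proof:** Let $j\in C_r$ be stranded, so that $\pi_j=f_j\le(1+\theta)\delta_j$. For every $j'\in C_r$, the definition of $\delta$ gives $\delta_j\le\delta_{j'}+d(j',r)+d(j,r)$. Summing over $j'$,
$$2n_rd(j,r)+\mu+3b_r=n_r\pi_j\le(1+\theta)\Bigl(\sum_{j'\in C_r}\delta_{j'}+b_r+n_rd(j,r)\Bigr).$$
The claim follows because $1+\theta\le2$. □

**Lemma 9.** If $\mu\le\mu_0$ is low, then with one call to $\mathcal U$ we can find an integer $\Delta\ge0$ and a $(2\gamma+6)$-feasible solution $S'$ with at most $k+\Delta$ facilities, such that
$$\Phi(S')+\mu\Delta\le W.$$

**Proof:** Let $R'$ be the set of $r\in R$ for which $C_r$ contains a stranded client. Put $S'=S\cup P\cup R'$ and $\Delta=|P|+|R'|$. For each $r\in R'$, assign all of $C_r$ to $r$. No remaining client is stranded. Assign a remaining client $j$ to $\sigma(j)$ if it is anchored, and to $\psi(j)$ otherwise. In either case it pays at most $(1+\theta)\delta_j$. Together with Claim 8, this gives
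$$\Phi(S')+\mu|R'|\le(1+\theta)\sum_j\delta_j .$$
The cost bound now follows from (4) and (5).

A facility $i$ is opened only once, even if it lies in several of $S$, $P$ and $R'$. In these three roles it receives at most $(\gamma+2)u(i)$, $\gamma u(i)$ and $4u(i)$ clients, respectively, where the first bound is Claim 7. □

### High prices.

At a high price the greedy procedure has gained at least $70B$. This gain covers all the error terms in Corollary 2, so facilities can be closed at that very price.

**Lemma 10.** Let $\mu\le\theta B$ be high. Let $S'$ be a $\Gamma$-feasible solution with at most $k+\Delta$ facilities, where $\Delta\ge0$ and $\Phi(S')+\mu\Delta\le7B$. In polynomial time we can find a $(3\Gamma+\gamma)$-feasible solution with at most $k$ facilities and cost at most $\Phi(S')+\mu\Delta+2\theta B$.

**Proof:** Let $P$ and $\psi$ be as at the end of the greedy procedure. By (4), $\mu|P|\le2\theta B$. We first turn $\psi$ into an assignment of whole sets $C_r$. Consider the program
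$$\begin{array}{lll}\text{maximize}&\sum_{i\in P}\sum_{r\in R}(\mu-n_rd(i,r))\,y_{ir}&\\ \text{s.t.}&\sum_{i\in P}y_{ir}\le1&\forall r\in R\\ &\sum_{r\in R}n_ry_{ir}\le\gamma u(i)&\forall i\in P\\ &y_{ir}\ge0&\forall i\in P,\ r\in R\end{array}$$
A feasible point is given by $y_{ir}=|C_r\cap\psi^{-1}(i)|/n_r$. An assigned client $j\in C_r$ contributes to its value the amount
$$\frac\mu{n_r}-d(\psi(j),r)\ \ge\ \bigl(\pi_j-d(j,\psi(j))\bigr)-3d(j,r)-\frac{3b_r}{n_r}.$$
So the optimum is at least $G(P)-6B\ge64B$.

Compute an optimal vertex $y$, and let $Z=\{r\mid\sum_iy_{ir}=1\}$. At a vertex, the number of positive variables is at most the number of tight constraints of the first two kinds, which is at most $|Z|+|P|$. Every $r\in Z$ has a positive variable. Hence at most $|P|$ elements of $R\setminus Z$ have one, and each of them contributes at most $\mu$ to the objective. It follows that
$$\mu|Z|-\sum_{r\in Z}\sum_{i\in P}n_rd(i,r)\,y_{ir}\ge64B-2\theta B .$$

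For $r\in Z$, send a fraction $y_{ir}$ of each client of $C_r$ to $i$. This fractional assignment respects the capacities $\gamma u$. By the triangle inequality, its cost exceeds the double sum above by at most $B$. By integrality of minimum cost flows, we can find a map $\tau:\bigcup_{r\in Z}C_r\to P$ with $|\tau^{-1}(i)|\le\gamma u(i)$ and cost
$$E\le\mu|Z|-63B+2\theta B .$$
The solution $R$ assigns all the other clients to $h\le k-|Z|$ facilities, at cost $E'\le B$.

Add $P$ to $S'$ without changing the assignment, and write $|S'\cup P|=k+\Delta'$. If $\Delta'\le0$ we are done. Otherwise, since $\Delta'\le\Delta+|P|$,
$$\Phi(S')+\mu\Delta'\le\Phi(S')+\mu\Delta+2\theta B\le7B+2\theta B .$$
Therefore
$$\begin{aligned}E+4E'+2\Phi(S')+7\mu\Delta'&\le\mu|Z|-63B+2\theta B+4B+7(7B+2\theta B)\\&=\mu|Z|-10B+16\theta B\\&\le\mu|Z|-2\theta B\\&\le\mu\,(k-h-|P|).\end{aligned}$$
Corollary 2 now gives the required solution. □

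## 5 k-Median

We begin with soft capacities, the setting of the algorithm in [7]. This case does not need Section 4.

**Theorem 11.** Given an $\alpha$-approximation for uncapacitated metric k-median, there is, for every $\varepsilon\in(0,1]$, an $(\alpha+\varepsilon,\,O(1/\varepsilon))$-approximation for k-median with non-uniform soft capacities.

**Proof:** Replace every facility by $|C|$ copies. This gives an instance with hard capacities and the same optimum, and we apply Sections 2 and 3 to it. Run $\mathcal U$ with the basic tolls, and discard the facilities that serve no client.

Put $\gamma'=\lceil\kappa/\theta\rceil$. If $i\in S$ serves $\ell_i$ clients, open
$$e_i=\Bigl\lceil\frac{\ell_i}{(\gamma'+2)u(i)}\Bigr\rceil-1$$
further copies of $i$. Divide the clients of $i$ so that each copy gets at least one and at most $(\gamma'+2)u(i)$ of them. There are enough copies, since every open copy serves a client. Call the resulting solution $S'$. It has at most $k+\Delta$ facilities, where $\Delta=\sum_ie_i$.

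If $e_i\ge1$, then $\ell_i\ge(e_i\gamma'+2)u(i)$, and Corollary 5 gives
$$\sum_{j\in\sigma^{-1}(i)}\bigl(t^0_i+\theta d(i,j)\bigr)\ge\frac{e_i\gamma'\theta B}{m}\ge e_i\mu_0 .$$
Summing over $i$, and using (1) and part 1 of Corollary 5,
$$\Phi(S')+\mu_0\Delta\le(1+\theta)\sum_j\delta_j\le W .$$
By (2), Corollary 3 applies. It gives a $3(\gamma'+2)$-feasible solution with at most $k$ facilities and cost at most $W\le(\alpha+\varepsilon)OPT$. □

We now turn to hard capacities. After computing $R$, $m$ and $T$, the algorithm proceeds according to one of three cases.

**Case 1: $\mu_0\ge\theta B$.** Run $\mathcal U$ with the basic tolls and output $(S,\sigma)$. By (1) and Corollary 5, we have $\Phi(S)\le\sum_j\delta_j\le W$. Suppose that some facility $i$ served at least $(\gamma+2)u(i)$ clients. Then Corollary 5 and (3) would give
$$\sum_j\delta_j\ge\frac{\gamma\theta B}{m}\ge\frac{70\mu_0}{\theta}\ge70B,$$
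whereas $W\le7B$. So the solution is $(\gamma+2)$-feasible.

**Case 2: $\mu_0<\theta B$, and $\mu_0$ is low.** Apply Lemma 9 with price $\mu_0$. By (2), we can apply Corollary 3 to the result. The output has at most $k$ facilities, is $(6\gamma+18)$-feasible, and costs at most $W$.

**Case 3: $\mu_0<\theta B$, and $\mu_0$ is high.** Run the greedy procedure with the prices $\mu_\ell=\mu_0/(1+\theta)^\ell$, for $\ell=1,2,\dots$, until a low price $\mu_\ell$ is found. At any price $\mu$ we have $G(P)\le\sum_j\pi_j\le\mu k+5B$, so every $\mu\le B/k$ is low. Thus $O(1+\theta^{-1}\log k)$ prices are tried.

Lemma 9, with price $\mu_\ell$, gives $S'$ and $\Delta$ such that $\Phi(S')+\mu_\ell\Delta\le W$. The preceding price $\mu_{\ell-1}=(1+\theta)\mu_\ell$ is high and is at most $\theta B$. By (2),
$$\Phi(S')+\mu_{\ell-1}\Delta\le(1+\theta)W\le7B .$$
So we can apply Lemma 10 to $S'$ with price $\mu_{\ell-1}$. The output has at most $k$ facilities, is $(7\gamma+18)$-feasible, and costs at most $(1+\theta)W+2\theta B$.

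In all three cases the cost is at most $(\alpha+\varepsilon)OPT$, by (2), and the violation is at most $7\gamma+18=O(1/\varepsilon^2)$. This establishes our main theorem.

**Theorem 12.** Given an $\alpha$-approximation for uncapacitated metric k-median, there is, for every $\varepsilon\in(0,1]$, an $(\alpha+\varepsilon,\,O(1/\varepsilon^2))$-approximation for k-median with non-uniform hard capacities. It calls the uncapacitated algorithm at most once. Apart from that call, it is deterministic and runs in time polynomial in the input size and $1/\varepsilon$.

The main theorem of [20] gives, for every fixed $\varepsilon>0$, a deterministic polynomial time $(1+2/e+\varepsilon)$-approximation for k-median in finite rational metrics with specified candidate facilities, opening at most $k$ facilities. We use it only in the following corollary. Using [8] in its place gives the factor $2+\varepsilon$, with high probability.

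**Corollary 13.** For every fixed $\varepsilon\in(0,1]$, k-median with non-uniform hard capacities has a deterministic $(1+2/e+\varepsilon,\,O(1/\varepsilon^2))$-approximation. For soft capacities the violation can be reduced to $O(1/\varepsilon)$. Unless P = NP, neither problem has a $(\beta,\Gamma)$-approximation with a constant $\beta<1+2/e$, for any $\Gamma$.

**Proof:** For the algorithms, apply [20] and Theorems 11 and 12, each with $\varepsilon/2$. For the lower bound, give every facility capacity $|C|$. The problem is then uncapacitated k-median, which is NP-hard to approximate within any constant below $1+2/e$ [12, 13, 15]. □
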